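# Finite-time collapse and the critical number of walkers in consensus-based adaptive sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consensus-based adaptive sampling method of Lyu and Lei drives $N$ walkers in $\mathbb R^M$ by the inverse of their weighted covariance. We ask how many walkers are needed for this dynamics to exist for all time. We show that it can break down only by flattening onto a hyperplane, and we give a necessary and sufficient criterion for this to occur. For a bounded residual $\mathcal L$ and $M\ge2$, the criterion determines the critical number of walkers within a factor $M/(M-1)$. This number is about $M+M(\kappa_h/\kappa_l)e^{\kappa_l\operatorname{osc}\mathcal L}$, where $\kappa_l$ and $\kappa_h$ are the two inverse temperatures of the method. For a quadratic residual and $M\ge2$, every finite ensemble collapses almost surely, although the mean-field dynamics converges exponentially fast. The proofs rest on a density that the singular drift preserves for every fixed choice of weights.

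## 1 Introduction

Many gradient-free sampling methods replace derivatives by the empirical moments of an interacting ensemble. They are usually analyzed in the mean-field limit but run with few particles, since each evaluation is expensive. The consensus-based adaptive sampling (CAS) method of Lyu and Lei [1] is an example. It constructs free energy surfaces in up to $M=30$ collective variables with at most $N=64$ walkers. The walkers are weighted by the residual $\mathcal L$ of the current surrogate at a low temperature $\kappa_l^{-1}$ and are perturbed by noise at a high temperature $\kappa_h^{-1}$.

CAS descends from consensus-based sampling [2], in which the weighted covariance enters through the noise. That particle system is globally well posed for every $N$ [3]. In CAS the noise is additive and the *inverse* covariance enters the drift, so a thin ensemble is compressed most strongly in its thinnest direction. The convergence analysis in [1] computes with Gaussian laws and therefore concerns $N=\infty$. It does not show whether a finite ensemble withstands the compression.

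Two difficulties stand in the way. (I) Near a degenerate configuration the drift is as strong as the diffusion, and which of them dominates depends on the shape of the ensemble. (II) The covariance could degenerate in several directions at different speeds, while its evolution is coupled to the weights and is not closed.

In this study we resolve both. Let $R=e^{\kappa_l\operatorname{osc}\mathcal L}$, where $\operatorname{osc}\mathcal L=\sup\mathcal L-\inf\mathcal L$. For $M\ge2$ and any residual that is bounded together with two derivatives, we prove

$$
\begin{aligned}
N&\ge M+2+\tfrac{\kappa_h}{\kappa_l}\,(MR+2)&&\Longrightarrow\ \text{no collapse},\\
N&< M+2+\tfrac{\kappa_h}{\kappa_l}\,\big((M-1)R+3\big)&&\Longrightarrow\ \text{collapse with positive probability}.
\end{aligned}
$$

These bounds (Theorem 2.8) follow from an exact criterion that includes the critical case (Theorem 2.6). For the quadratic residual analyzed in [1] and $M\ge 2$, the expected lifetime is finite for every $N$ (Theorem 2.9).

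We treat (II) by finding a measure for which the drift is incompressible up to bounded errors. This rules out degeneration in two directions at once. We then treat (I) by averaging over the shape of the ensemble in the one remaining direction.

## 2 Methods

### 2.1 Sampling dynamics and flat configurations

Let $N\ge M+1$, since the covariance is always singular otherwise. For $Z\in\mathbb R^{N\times M}$ with rows $z^1,\dots,z^N$, define

$$
w_i=\frac{e^{\kappa_l\mathcal L(z^i)}}{\sum_je^{\kappa_l\mathcal L(z^j)}},\qquad m=\sum_iw_iz^i,\qquad C=\sum_iw_i(z^i-m)(z^i-m)^\top .
$$

The dynamics of [1] uses the matrix $V=(\kappa_l+\kappa_h)C$ and a friction coefficient $\gamma$. With time measured in units of $\gamma\kappa_h$, it reads

$$
dz^i_t=-\theta\,C^{-1}(z^i_t-m)\,dt+\sqrt2\,dW^i_t,\qquad \theta=\frac{\kappa_h}{\kappa_l+\kappa_h}\in(0,1).\tag{2.1}
$$

We write $b(Z)$ for the drift and $\mathcal A=\Delta+b\cdot\nabla$ for the generator. We consider two classes of residuals.

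- **(B)** $\mathcal L\in C^2(\mathbb R^M)$ is bounded, with bounded first and second derivatives. This includes periodic $C^2$ functions of torsion angles.
- **(Q)** $\mathcal L(z)=-\frac12(z-\mu)^\top\Sigma^{-1}(z-\mu)$ with $\Sigma\succ0$. Here $R=\infty$.

Put $J=I-\mathbf 1\mathbf 1^\top/N$, $X=JZ$ and $S=X^\top X$, and let $\lambda_1\le\dots\le\lambda_M$ be the eigenvalues of $S$. Since $(\min_iw_i)S\preceq C\preceq S$, the drift is locally Lipschitz on $\Omega=\{\det S>0\}$. From any $Z_0\in\Omega$, (2.1) thus has a unique solution up to its *lifetime* $\tau$, the limit of the exit times from compact subsets of $\Omega$. We say that the ensemble *collapses* if $\tau<\infty$.

A configuration $Y$ is *flat* if the affine span of its rows is a hyperplane. Let $\mathcal F$ be the set of flat configurations. For $Y\in\mathcal F$, let $E_Y\subset\mathbb R^N$ be the span of $\mathbf 1$ and the columns of $Y$. Its orthogonal complement has dimension $n=N-M$. Define

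$$
q_Y(\xi)=\min_{e\in E_Y}\sum_iw_i(Y)(\xi_i-e_i)^2,\qquad 
\delta(Y)=n-\theta\,\operatorname{avg}\frac1{q_Y},\tag{2.2}
$$

where $\operatorname{avg}$ is the uniform average over the unit sphere of $E_Y^\perp$. The number $\delta(Y)$ will act as the Bessel dimension of the thickness of the ensemble near $Y$.

Matrices carry the Frobenius inner product. The positive constants $c$ and $K$ may depend on $N,M,\kappa_l,\kappa_h,\mathcal L$ and may change from line to line. We first record a confinement estimate for (Q).

**Lemma 2.1.** *Under (Q) there is a smooth $\Phi\ge0$ on $\mathbb R^{N\times M}$ such that $\mathcal A\Phi$ is bounded above on $\Omega$, and $\Phi\to\infty$ and $\mathcal A\Phi\to-\infty$ as $|Z|\to\infty$. In particular, $\sup_{t<\tau\wedge T}|Z_t|<\infty$ almost surely for every $T$.*

*Proof.* Take $\mu=0$ and $f=-\mathcal L$, and set

$$\Phi=-\frac1{\kappa_l}\log\Big(\frac1N\sum_ie^{-\kappa_lf(z^i)}\Big)+\operatorname{tr}S\ \ge\ \min_if(z^i)+\operatorname{tr}S .$$

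Using $\sum_iw_i(z^i-m)(z^i)^\top=C$, we compute

$$
\mathcal A\Phi=(1-\theta)\operatorname{tr}\Sigma^{-1}+2M(N-1)-\kappa_l\sum_iw_i(1-w_i)|\Sigma^{-1}z^i|^2-2\theta\operatorname{tr}(C^{-1}S).
$$

Let $w_j$ be the largest weight, $\omega=1-w_j$ and $d=\min_i|z^i|$. The sum is at least $c\,\omega d^2$. Also $C\preceq\sum_iw_i(z^i-z^j)(z^i-z^j)^\top\preceq2\omega S$, so $\operatorname{tr}(C^{-1}S)\ge M/(2\omega)$.

The entropy of $w$ is at most $\log N$, which gives $\sum_iw_if(z^i)\le\min_if(z^i)+\kappa_l^{-1}\log N$. Hence $\operatorname{tr}C\le K(1+d^2)$ and $\operatorname{tr}(C^{-1}S)\ge c\operatorname{tr}S/(1+d^2)$. Since $\omega d^2+\omega^{-1}\ge2d$, we obtain

$$\mathcal A\Phi\le K-cd-\frac{c\operatorname{tr}S}{1+d^2}.$$

Both limits follow, because $|Z|\to\infty$ forces $d+\operatorname{tr}S\to\infty$. The last claim follows from Itô's formula and Markov's inequality. ∎

### 2.2 A reference measure for the singular drift

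On $\Omega$, define

$$X^\dagger=XS^{-1},\qquad \Pi=XS^{-1}X^\top,\qquad\rho_0=(\det S)^{-(N-M-2)/2}.$$

Then $\Pi$ is the orthogonal projection onto the column space of $X$, and $\nabla\log\rho_0=-(N-M-2)X^\dagger$.

**Lemma 2.2.** *Let $b_w$ be the drift computed with a constant positive probability vector $w$. Then $\operatorname{div}(\rho_0b_w)=0$. In particular, $\operatorname{div}(\rho_0X^\dagger)=0$.*

*Proof.* Put $y_i=z^i-m$. The derivative of $C$ in the $k$th coordinate of $z^i$ is $w_i(e_ky_i^\top+y_ie_k^\top)$. Therefore

$$
\sum_i\operatorname{div}_{z^i}(C^{-1}y_i)=(N-1)\operatorname{tr}C^{-1}-\sum_iw_i\big(y_i^\top C^{-1}y_i\operatorname{tr}C^{-1}+y_i^\top C^{-2}y_i\big)=(N-M-2)\operatorname{tr}C^{-1}.
$$

Thus $\operatorname{div}b_w=-\theta(N-M-2)\operatorname{tr}C^{-1}$. On the other hand $Jb_w=-\theta XC^{-1}$, so $\langle X^\dagger,b_w\rangle=-\theta\operatorname{tr}C^{-1}$. The two terms of $\operatorname{div}(\rho_0b_w)$ cancel. For uniform weights, $b_w=-\theta NX^\dagger$. ∎

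The true weights depend on $Z$, which produces a divergence of order $\lambda_1^{-1/2}$. We now show that a bounded change of the drift removes this singular term. Let $\varphi=(1+|Z|^2)^{1/2}$ and $\rho=\rho_0e^{-\varphi}$.

**Lemma 2.3.** *Under (B) there are $C^1$ vector fields $u,v$ on $\Omega$ and a constant $K_0$ such that*

$$b=\nabla\log\rho+v+u,\qquad|u|\le K_0,\qquad|\operatorname{div}(\rho v)|\le K_0\rho .$$

*Proof.* We have $C=X^\top(\operatorname{diag}w-ww^\top)X$. The matrix $H=XC^{-1}X^\top$ is therefore unchanged when $X$ is multiplied on the right by an invertible matrix, and it is a smooth function of $(w,\Pi)$. These arguments range over a compact set, since $w_i\ge1/(NR)$. As $XC^{-1}=HX^\dagger$,

$$b-\nabla\log\rho_0=BX^\dagger,\qquad B(w,\Pi)=(N-M-2)I-\theta(I-\mathbf 1w^\top)H.\tag{2.3}$$

By Lemma 2.2, only the derivatives of $w$ and $\varphi$ contribute to $\operatorname{div}(\rho BX^\dagger)$. Hence

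$$\operatorname{div}(\rho BX^\dagger)=\rho\langle A,X^\dagger\rangle,\qquad A_{jk}=\sum_i\big(\partial_{ik}B_{ij}-B_{ij}\,\partial_{ik}\varphi\big),$$

where $\partial_{ik}$ differentiates in $Z_{ik}$ with $\Pi$ held fixed. By (B), $A=A(Z,\Pi)$ is $C^1$ and bounded, and $\partial_ZA$ is bounded.

Next we compute $\operatorname{div}(\Pi A)$. The derivative of $\Pi$ in a direction $Z'$ is

$$\Pi'=(J-\Pi)Z'X^{\dagger\top}+X^\dagger Z'^\top(J-\Pi).$$

It vanishes on the subspace $\mathcal V=\{Z':\Pi Z'=Z'\}$. The derivative of $\Pi A$ is the sum of four linear maps of $Z'$:

$$(J-\Pi)Z'X^{\dagger\top}A,\qquad X^\dagger Z'^\top(J-\Pi)A,\qquad\Pi\,\partial_\Pi A[\Pi'],\qquad\Pi\,\partial_ZA[Z'].$$

The first has trace $(N-1-M)\langle A,X^\dagger\rangle$. The second and third take values in $\mathcal V$ and vanish on $\mathcal V$, so they have trace zero. The fourth is bounded. Moreover,

$$\langle\nabla\log\rho,\Pi A\rangle=-(N-M-2)\langle A,X^\dagger\rangle+O(1).$$

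Altogether $\operatorname{div}(\rho\Pi A)=\rho\big(\langle A,X^\dagger\rangle+O(1)\big)$. Take $v=BX^\dagger-\Pi A$ and $u=\Pi A+\nabla\varphi$. ∎

**Proposition 2.4.** *Assume (B) or (Q). Almost surely on $\{\tau<\infty\}$, the limit $Z_\tau=\lim_{t\uparrow\tau}Z_t$ exists and is flat.*

*Proof.* By Lemma 2.1, case (Q) follows from case (B) by modifying $\mathcal L$ outside large balls. Assume (B).

*Step 1: an occupation bound.* Let $\tilde{\mathbb E}$ refer to the diffusion with drift $b-u$, whose generator is

$$\tilde{\mathcal A}h=\rho^{-1}\operatorname{div}(\rho\nabla h)+v\cdot\nabla h.$$

Since $u$ is bounded, Girsanov's theorem shows that its law up to time $\tau\wedge T$ is equivalent to that of (2.1).

Let $k=K_0+1$, let $g\ge0$ be locally Lipschitz on $\Omega$, and let $D\Subset\Omega$ be a smooth open set with exit time $\tau_D$. The function

$$h(Z)=\tilde{\mathbb E}_Z\int_0^{\tau_D}e^{-kt}g(Z_t)\,dt\tag{2.4}$$

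is the classical solution of $(k-\tilde{\mathcal A})h=g$ in $D$ with zero boundary values. As $h\ge0$, its outer normal derivative is nonpositive. Integration against $\rho$ gives $k\int h\rho\le\int g\rho+K_0\int h\rho$, that is,

$$\int_Dh\rho\le\int_\Omega g\rho.\tag{2.5}$$

*Step 2: integrability.* Under $G\mapsto G^\top G$, Lebesgue measure on $\mathbb R^{(N-1)\times M}$ is mapped to a multiple of $(\det S)^{(N-M-2)/2}dS$ [4, Theorem 2.1.14]. So the image of $\rho_0\,dZ$ under $Z\mapsto(N^{-1}\sum_iz^i,S)$ is a multiple of Lebesgue measure. The eigenvalues then have density proportional to $\prod_{i<j}(\lambda_j-\lambda_i)$.

Since $\int_0^{\lambda_2}(\lambda_2-\lambda_1)\,d\lambda_1=\lambda_2^2/2$, the function

$$g=1+\lambda_1^{-1/2}+\lambda_2^{-5/2}$$

is integrable against $\rho$. The last term is omitted if $M=1$. Letting $D\uparrow\Omega$ in (2.5) and using the equivalence of laws, we find that for almost every $Z_0$ the solution of (2.1) satisfies

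$$\int_0^{\tau}g(Z_t)\,dt<\infty\quad\text{almost surely on }\{\tau<\infty\}.\tag{2.6}$$

For $t>0$, the law of $Z_t$ on $\{t<\tau\}$ is absolutely continuous. The Markov property at rational times therefore extends (2.6) to every $Z_0\in\Omega$.

*Step 3: the limit.* By (2.3), $|b|\le K\lambda_1^{-1/2}$. Hence $Z_\tau$ exists by (2.6), and it lies outside $\Omega$. For $M\ge2$ it remains to show that $\lambda_2(Z_\tau)>0$.

The Gram matrix $XX^\top$ has the same nonzero eigenvalues as $S$, and

$$d(XX^\top)=(2MJ-2\theta H)\,dt+\sqrt2\,(J\,dW\,X^\top+X\,dW^\top J).$$

The drift is bounded, and the quadratic variation is pathwise Lipschitz on $[0,\tau]$. Writing the martingale entries as time-changed Brownian motions, we see that $XX^\top$ is Hölder continuous on $[0,\tau]$ with exponent $2/5$. By Weyl's inequality, so is $\lambda_2$. If $\lambda_2(Z_\tau)=0$, then $\lambda_2(Z_t)^{-5/2}\ge c/(\tau-t)$ for a random $c>0$, which contradicts (2.6). ∎

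### 2.3 Collapse analysis

Fix $Y^*\in\mathcal F$. Near $Y^*$, the complement of $\Omega$ equals $\mathcal F$ and is a smooth manifold of codimension $n$. Its normal space at $Y$ is $\{x\nu^\top:x\in E_Y^\perp\}$, where $\nu$ is a smoothly chosen unit normal of the hyperplane spanned by $Y$. We use the tubular coordinates

$$Z=Y+x\nu^\top,\qquad x=r\xi,\qquad|\xi|=1,$$

and identify $E_Y^\perp$ with $\mathbb R^n$ through a smooth orthonormal frame. Put $a(Y,\xi)=\theta/q_Y(\xi)$.

Split $\mathbb R^M$ into $\nu^\perp$ and $\mathbb R\nu$. The block of $C$ on $\nu^\perp$ is uniformly invertible, and the off-diagonal block is $O(r)$. The Schur complement is

$$\sigma=\min_{e\in E_Y}\sum_iw_i(Z)(x_i-e_i)^2=r^2q_Y(\xi)(1+O(r)).$$

Let $e=O(r)$ be the minimizer. Block inversion gives $C^{-1}(z^i-m)=\sigma^{-1}(x_i-e_i)\nu+O(1)$. The matrix $e\nu^\top$ is tangent to $\mathcal F$ at $Y$, so

$$b=-\frac ar\,\xi\nu^\top+\big(\text{a tangent vector of size }O(r^{-1})\big)+O(1).\tag{2.7}$$

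The normal coordinates satisfy $\nabla x_\alpha\cdot\nabla x_\beta=\delta_{\alpha\beta}+O(r)$. If $G(Y,x)$ is $C^2$ for $x\neq0$ and positively homogeneous of degree $p$ in $x$, the chain rule therefore yields

$$\mathcal AG=\Delta_xG-\frac ar\,\partial_rG+O(r^{p-1}).\tag{2.8}$$

The same formula holds for $G=\log r$, with $p=0$.

**Lemma 2.5.**

*(a) If $\delta\ge2$ near $Y^*$, then $Y^*$ has a neighborhood $O$ such that, almost surely, $Z_t$ does not converge to a point of $O\cap\mathcal F$ at a finite lifetime.*

*(b) Let $\delta(Y^*)<2$ and let $O$ be any neighborhood of $Y^*$. With positive probability, $\tau\le2$ and $Z_t\in O$ for all $t$ close to $\tau$. This probability is bounded below for $Z_0$ in any compact subset of $\Omega$.*

*Proof.* Let $\chi(Y,\cdot)$ be the mean-zero solution of $\Delta_\xi\chi=a-\operatorname{avg}a$ on the unit sphere. If $n=1$, then $a$ does not depend on $\xi$ and we take $\chi=0$. The function $\chi$ depends smoothly on $\xi$ and on the form $q_Y$, so it is $C^2$ in $(Y,\xi)$.

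Put $\psi=\log r+\chi$ and $s=e^\psi$, so that $s$ is comparable to $r$. By (2.8),

$$\mathcal A\psi=\frac{\delta(Y)-2}{r^2}+O(r^{-1}),\qquad\frac c{r^2}\le|\nabla\psi|^2\le\frac K{r^2},\qquad\mathcal As^p=ps^p\big(\mathcal A\psi+p|\nabla\psi|^2\big).$$

(a) On a small neighborhood $O$ we have $\mathcal A\psi\ge-K/r$ and $\mathcal As\ge c/r$. Thus $U=-\psi-(K/c)s$ satisfies $\mathcal AU\le0$. It is bounded below and tends to $+\infty$ as $r\to0$.

Start at a rational time when $Z_t\in O\cap\Omega$ and stop at the exit from this set. Then $U(Z_t)$ is a local supermartingale bounded below, so it almost surely does not tend to $+\infty$. There are countably many rational times, which proves (a).

(b) For small $p\in(0,1)$ we have $\mathcal As^p\le-cr^{p-2}$ near $Y^*$, while $\mathcal A|Y-Y^*|^2=O(r^{-1})$. The continuous function $G=s^p+|Y-Y^*|^2$ vanishes only at $Y^*$. For small $\eta\le1$, the set $\{G<\eta\}$ is therefore contained in $O$, and $\mathcal AG\le-1$ on its intersection with $\Omega$.

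Start in $O'=\{G<\eta/4\}\cap\Omega$. By optional stopping, $G$ reaches $\eta$ before $\tau$ with probability at most $1/4$. The exit time from $\{G<\eta\}\cap\Omega$ has mean at most $1/4$. Hence, with probability at least $1/2$, we have $\tau\le1$ and the path stays in $O$.

The open set $O'$ meets every component of $\Omega$. Indeed, $\Omega$ is connected if $n\ge2$. If $n=1$, its two components correspond to the two orientations of the simplex of walkers, and $x\mapsto-x$ exchanges them. By the support theorem, $O'$ is reached by time $1$ with a probability that is bounded below on compact sets of initial configurations. The strong Markov property completes the proof. ∎

**Theorem 2.6.** *Assume (B) or (Q). If $\delta\ge2$ on $\mathcal F$, then $\tau=\infty$ almost surely for every $Z_0\in\Omega$. Otherwise $\mathbb P(\tau<\infty)>0$ for every $Z_0\in\Omega$.*

*Proof.* In the first case, cover $\mathcal F$ by countably many of the neighborhoods from Lemma 2.5(a) and apply Proposition 2.4. The second case is Lemma 2.5(b). ∎

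### 2.4 The critical number of walkers

We now evaluate the criterion. A hyperplane can be fitted through a few heavy walkers. These walkers then take up most of the total weight but add nothing to the weighted thickness. The next proposition shows that this arrangement is nearly the worst.

**Proposition 2.7.** *Let $M\ge2$.*

*(a) Assume (B) or (Q). For every finite $\Gamma<n+1+(M-1)R$ there is $Y\in\mathcal F$ such that $1/q_Y$ is constant on the unit sphere of $E_Y^\perp$ and exceeds $\Gamma$.*

*(b) Assume (B) and $n\ge3$. Then $\operatorname{avg}(1/q_Y)\le n+MR$ for every $Y\in\mathcal F$.*

*Proof.* (a) Take affinely independent points $y^1,\dots,y^M$ and put $y^M=\dots=y^N$. Then $E_Y^\perp$ consists of the vectors with zero sum supported on $\{M,\dots,N\}$. On this space $q_Y(\xi)=w_N|\xi|^2$, and

$$\frac1{w_N}=n+1+\sum_{i<M}e^{\kappa_l(\mathcal L(y^i)-\mathcal L(y^M))}.$$

Let $\mathcal L(y^i)\to\sup\mathcal L$ for $i<M$ and $\mathcal L(y^M)\to\inf\mathcal L$. This is possible because affinely independent tuples are dense.

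(b) Write $w_i=\pi_i/P$ with $P=\sum_i\pi_i$, and order the walkers so that $1\le\pi_1\le\dots\le\pi_N\le R$. Let the columns of $U$ be an orthonormal basis of $E_Y^\perp$. For $x\in\mathbb R^n$,

$$P\,q_Y(Ux)=\min\Big\{\sum_i\pi_i\eta_i^2:U^\top\eta=x\Big\}=x^\top\big(U^\top(\operatorname{diag}\pi)^{-1}U\big)^{-1}x.$$

By Cauchy interlacing, the $j$th smallest eigenvalue of this form is at least $\pi_j$.

Let $\zeta$ be a standard Gaussian vector in $\mathbb R^n$. Put $T=\sum_{j\le n}\pi_j\zeta_j^2$ and $P_0=\sum_{j\le n}\pi_j$. Since $\mathbb E|\zeta|^{-2}=1/(n-2)$ and $P\le P_0+MR$,

$$\operatorname{avg}(1/q_Y)\le(n-2)(P_0+MR)\,\mathbb E\,T^{-1}.\tag{2.9}$$

Apply Gaussian integration by parts to the field $(\pi_j\zeta_j/T)_j$, which is legitimate for $n\ge3$. Together with $\pi_j^2\le(R+1)\pi_j-R$, it gives

$$P_0\,\mathbb E\,T^{-1}=1+2\,\mathbb E\frac{\sum_j\pi_j^2\zeta_j^2}{T^2}\le1+\mathbb E\Big[\frac{2R+2}T-\frac{2R|\zeta|^2}{T^2}\Big].$$

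Let $t=|\zeta|^2/T\in(0,1]$. The function $(4R+2)t-2Rt^2$ is increasing on this interval, so

$$(P_0+2R)\,\mathbb E\,T^{-1}\le1+\mathbb E\frac{(4R+2)t-2Rt^2}{|\zeta|^2}\le\frac{n+2R}{n-2}.$$

Add $(M-2)R\,\mathbb E\,T^{-1}\le(M-2)R/(n-2)$ and use (2.9). ∎

One might hope that the walkers simply pass through a flat configuration. Call a continuous adapted process in $\mathbb R^{N\times M}$ a *global solution* if it lies in $\Omega$ for almost every $t\ge0$, has locally integrable drift, and satisfies the integral form of (2.1).

**Theorem 2.8.** *Assume (B) and $M\ge2$, and put $\varepsilon=\kappa_h/\kappa_l$. For every $Z_0\in\Omega$:*

*(a) if $N\ge M+2+\varepsilon(MR+2)$, then $\tau=\infty$ almost surely;*

*(b) if $N<M+2+\varepsilon((M-1)R+3)$, then $\mathbb P(\tau<\infty)>0$;*

*(c) if $N<M+\varepsilon((M-1)R+1)$, then (2.1) has no global solution.*

*Proof.* Note that $\theta=\varepsilon/(1+\varepsilon)$. The condition in (a) is equivalent to $n-\theta(n+MR)\ge2$ and implies $n\ge3$. The condition in (b) is equivalent to $n-\theta(n+1+(M-1)R)<2$. Both claims follow from Proposition 2.7 and Theorem 2.6.

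In (c), Proposition 2.7(a) provides $Y^*$ with $a(Y^*,\xi)>n$ for all $\xi$. The function $r^2$ is smooth near $Y^*$. By (2.8),

$$\mathcal Ar^2=2(n-a)+O(r)\le-c$$

on $O_1\cap\Omega$, for some open neighborhood $O_1$ of $Y^*$.

A global solution agrees with the local one until $\tau$. By Lemma 2.5(b), the event $\mathcal E=\{\tau\le2,\ Z_\tau\in O_1\}$ has positive probability. On $\mathcal E$, let $\tau'$ be the smaller of $\tau+1$ and the next exit time from $O_1$. Continuity gives $\tau'>\tau$. Since $r(Z_\tau)=0$, Itô's formula yields

$$0\le\mathbb E[r^2(Z_{\tau'});\mathcal E]\le-c\,\mathbb E[\tau'-\tau;\mathcal E]<0,$$

a contradiction. ∎

For a nonconstant residual and fixed $N$ and $\kappa_h$, the condition in (c) holds for all large $\kappa_l$. The low-temperature limit behind the Laplace approximation therefore cannot be taken in (2.1) with a fixed ensemble.

### 2.5 The quadratic residual

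Under (Q), the mean-field dynamics with Gaussian initial data converges exponentially fast to $\mathcal N(\mu,\kappa_h^{-1}\Sigma)$ [1, Section 2.4]. For $M\ge2$, no finite ensemble has a stationary regime.

**Theorem 2.9.** *Assume (Q) and $M\ge2$. For all $N\ge M+1$, all $\kappa_l,\kappa_h>0$ and all $Z_0\in\Omega$, we have $\mathbb E\tau<\infty$, and (2.1) has no global solution.*

*Proof.* Since $R=\infty$, Proposition 2.7(a) gives $Y^*$ with $a(Y^*,\cdot)>n$. The proof of Theorem 2.8(c) then excludes a global solution.

By Lemma 2.1, choose $K_1>0$ and $\Lambda_0$ such that $\mathcal A\Phi\le K_1$ on $\Omega$ and $\mathcal A\Phi\le-1$ for $|Z|\ge\Lambda_0$. Suppose $|Z_0|\le\Lambda_0$. The probability that $|Z_t|$ reaches a level $\Lambda>\Lambda_0$ by time $1$ and before $\tau$ is at most

$$\frac{\Phi(Z_0)+K_1}{\min_{|Z|=\Lambda}\Phi}.$$

Fix $\Lambda$ so that this is at most $1/4$ for all such $Z_0$.

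Lemma A.1 in the appendix gives $\eta>0$, independent of $Z_0$, such that the path stays in $\Omega\cap\{|Z|<\Lambda,\ \lambda_1\le\eta\}$ throughout $[0,1]$ with probability at most $1/4$. With probability at least $1/2$, by time $1$ the ensemble has therefore either collapsed or visited the compact set $\{|Z|\le\Lambda,\ \lambda_1\ge\eta\}$. Lemma 2.5(b) now gives $\mathbb P(\tau\le3)\ge c$, uniformly for $|Z_0|\le\Lambda_0$.

From any $Z\in\Omega$, the mean time until collapse or entry into $\{|Z|\le\Lambda_0\}$ is at most $\Phi(Z)$. Also $\mathbb E[\Phi(Z_3);\tau>3]\le\Phi(Z_0)+3K_1$. Consider cycles that run for three time units and then until the next visit to this ball. Each cycle has bounded conditional mean length and ends in collapse with conditional probability at least $c$. Hence $\mathbb E\tau<\infty$. ∎

### 2.6 Effect of the practical stabilization

The implementation in [1] keeps only the diagonal of $C$ and replaces the moments by moving averages. These two modifications have different effects.

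**Proposition 2.10.** *Assume (B) or (Q), and $M\ge2$.*

*(a) Replace $C$ by its diagonal in (2.1). If $N\le3+\theta\sqrt R/2$, then from every configuration with all $C_{kk}>0$ the lifetime is finite with positive probability.*

*(b) Use instead the drift $-\theta(z^i_k-\hat m_k)/\hat v_k$, where*

$$\frac{d\hat m}{dt}=\alpha_1(m-\hat m),\qquad\frac{d\hat v_k}{dt}=\alpha_2\Big(\sum_iw_i(z_k^i-\hat m_k)^2-\hat v_k\Big),$$

*with $\alpha_1,\alpha_2>0$ and $\hat v_k(0)>0$. Then the solution exists for all time, for every $N$.*

*Proof.* (a) Given $z,z'\in\mathbb R^M$, the point $(z_1,z_2',\dots,z_M')$ shares a coordinate with each of them. Hence, for any $R'<\sqrt R$, there are two points $y^1,y^2$ with a common $k$th coordinate whose weight ratio exceeds $R'$. After a perturbation, all their other coordinates differ. Let $Y^*$ have rows $y^1$ and $y^2=\dots=y^N$.

Near $Y^*$ the singular set is $\{C_{kk}=0\}$, a linear space of codimension $N-1$. The expansion (2.7) holds with $\nu=e_k$ and with $E_Y$ replaced by $\mathbb R\mathbf 1$. The state space is connected, since $N\ge3$. So the proof of Lemma 2.5(b) applies with $n=N-1$.

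We have $q_{Y^*}(\xi)\le\sum_{i\ge2}w_i(\xi_i-\xi_1)^2$. The spherical average of the right side is $2w_2\le2/(R'+N-1)$. Jensen's inequality gives

$$\delta(Y^*)\le N-1-\tfrac\theta2(R'+N-1),$$

which is less than $2$ for a suitable $R'<\sqrt R$.

(b) We have $\hat v_k(t)\ge\hat v_k(0)e^{-\alpha_2t}$ and $|m|\le|Z|$. On bounded time intervals, the drift of $(Z,\hat m)$ thus grows at most linearly. Gronwall's inequality bounds $(Z,\hat m)$ pathwise, and then also $\hat v$. ∎

### 2.7 Related methods

The closest well-posedness result is that of Gerber, Hoffmann and Vaes [3, Theorem 2.2] for the original consensus-based sampler; see also [5]. Its coefficients remain finite when the covariance degenerates, so that result does not cover (2.1). An inverse covariance appears in the deterministic ensemble Kalman–Bucy filter [6], but there it is unweighted and repulsive.

Nondegeneracy is usually proved with the Lyapunov function $-\log\det S$, as for Wishart processes [7], more general matrix diffusions [8] and affine invariant Langevin ensembles [9]. For (2.1),

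$$\mathcal A\log\det S=2(N-M-2)\operatorname{tr}S^{-1}-2\theta\operatorname{tr}C^{-1}.$$

The bound $C\succeq S/(NR)$ makes this nonnegative when $N(1-\theta R)\ge M+2$. No $N$ satisfies that condition once $\theta R\ge1$, whereas Theorem 2.8(a) applies for every finite $R$.

Several ideas in our proofs come from earlier work. Williams [10] showed that a spherical average decides whether Brownian motion with a polar drift hits the origin. This is the model for Lemma 2.5 with $Y$ frozen. Averaging over the angle goes back to Khasminskii [11], and Bessel dimensions govern collisions in the Keller–Segel particle system [12]. The principle that incompressible flows avoid small sets appears in [13]. The appendix uses Stampacchia's truncation method [14]. To our knowledge, Lemmas 2.2 and 2.3 and the resulting theorems for CAS are new.

## 3 Examples

### 3.1 One collective variable

For $M=1$, all walkers of a flat configuration coincide. Their weights are equal, so $\delta=N-1-\theta N$. By Theorem 2.6, collapse is impossible exactly when

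$$N\ge3+3\kappa_h/\kappa_l,$$

for every residual in (B) or (Q). One-dimensional tests therefore cannot reveal the exponential threshold.

### 3.2 Constant residual

For $R=1$, parts (a) and (b) of Theorem 2.8 meet at $N=(M+2)(1+\kappa_h/\kappa_l)$. Up to a rescaling of time, $S$ is then a Wishart process of dimension $(1-\theta)N-1$. We recover the classical condition that this dimension be at least $M+1$ [7].

### 3.3 Two to thirty collective variables

Table 1 evaluates Theorem 2.8 at the four parameter sets used for molecules in [1]. The residual there is a relative squared error of the mean force. In the thirty-dimensional case, a variation of $0.074$ in this error already allows the unmodified dynamics to collapse.

| Molecule | $M$ | $N$ | $\kappa_l$ | $\kappa_h$ | No collapse if $\operatorname{osc}\mathcal L\le$ | Collapse possible if $\operatorname{osc}\mathcal L\ge$ |
|---|---|---|---|---|---|---|
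| Ala2 | 2 | 10 | 10 | 1 | 0.336 | 0.405 |
| s1pe | 3 | 20 | 10 | 2 | 0.319 | 0.359 |
| (s1pe)$_3$ | 9 | 64 | 100 | 2 | 0.0568 | 0.0581 |
| Ala16 | 30 | 64 | 20 | 5 | 0.0717 | 0.0731 |

*Table 1. Thresholds for the dynamics (2.1) under (B). The computations in [1] use time stepping and moving averages, so these values do not contradict them.*

## 4 Conclusions

We determined when the CAS dynamics with finitely many walkers exists for all time. It can fail only at a flat configuration, and it does so with positive probability exactly when the dimension (2.2) falls below two somewhere. With at least two collective variables, the required number of walkers is linear in $M$ and exponential in $\kappa_l\operatorname{osc}\mathcal L$. For a quadratic residual, no finite number is enough. The diagonal approximation retains an exponential obstruction, while the moving average removes it.

We have not estimated how the collapse probability or the mean lifetime depends on $N$. Such estimates would show how long a large ensemble follows its mean-field limit before it collapses.

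## Appendix A. Uniform escape from thin configurations

**Lemma A.1.** *Assume (B) or (Q), and fix $\Lambda>0$. Then*

$$\lim_{\eta\to0}\ \sup_{Z_0\in\Omega}\mathbb P\big(\tau>1,\text{ and }|Z_t|<\Lambda,\ \lambda_1(Z_t)\le\eta\text{ for all }t\le1\big)=0 .$$

*Proof.* The event involves $\mathcal L$ only on a ball, so we may assume (B). The Girsanov density associated with $u$ has a uniformly bounded second moment. By the Cauchy–Schwarz inequality, it suffices to treat the diffusion with generator $\tilde{\mathcal A}$.

Let $D\Subset\Omega\cap\{|Z|<\Lambda\}$ be smooth. The constants below may depend on $\Lambda$, but not on $D$ or $\eta$. For $f\in H^1_0(D)$, write $\mathcal D(f)=\int(f^2+|\nabla f|^2)\rho$.

*Step 1: a weighted Sobolev inequality.* The field $F=X^\dagger(\operatorname{tr}S^{-1})^{-1/2}$ has unit length. The derivative of $S$ along $X^\dagger$ is $2I$, so Lemma 2.2 gives

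$$\operatorname{div}(\rho_0F)=\rho_0(\operatorname{tr}S^{-1})^{-3/2}\operatorname{tr}S^{-2}\ge M^{-3/2}\lambda_1^{-1/2}\rho_0 .$$

Multiply by $f^2$ and integrate by parts. Since $\rho$ and $\rho_0$ are comparable on the ball,

$$\int f^2\lambda_1^{-1/2}\rho\le K\mathcal D(f).\tag{A.1}$$

On the ball we also have $(\det S)^2+|\nabla\det S|^2\le K\det S\le K\rho$. Apply the ordinary Sobolev inequality, with some exponent $p_0>2$, to $f\det S$. Since $\lambda_1^M\le\det S$, the choice $\beta=M\big(p_0+(N-M-2)/2\big)>0$ gives

$$\int|f|^{p_0}\lambda_1^{\beta}\rho\le K\mathcal D(f)^{p_0/2}.\tag{A.2}$$

Let $\alpha=2\beta/(2\beta+1)$ and $p=2\alpha+p_0(1-\alpha)>2$. Hölder's inequality applied to (A.1) and (A.2) cancels the powers of $\lambda_1$ and yields

$$\|f\|_{L^p(\rho)}^2\le K\mathcal D(f).\tag{A.3}$$

*Step 2: truncation.* Choose a Lipschitz function $g$ with $\mathbf 1_{\{\lambda_1\le\eta\}}\le g\le\mathbf 1_{\{\lambda_1\le2\eta\}}$, and let $h$ be given by (2.4). For $l>0$, put $h_l=(h-l)_+$ and $\vartheta(l)=\int_{\{h>l\}}\rho$.

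Test the equation $(k-\tilde{\mathcal A})h=g$ with $h_l\rho$. The transport term equals $\frac12\int h_l^2\operatorname{div}(\rho v)\ge-K_0\int h_l^2\rho$. Hence

$$\mathcal D(h_l)\le\int gh_l\rho\le\|h_l\|_{L^p(\rho)}\,\vartheta(l)^{1-1/p}.$$

With (A.3), this gives $\vartheta(l')\le K(l'-l)^{-p}\vartheta(l)^{p-1}$ for all $l'>l>0$. Because $p-1>1$, Stampacchia's lemma [14, Chapter II, Lemma B.1] shows that $\vartheta$ vanishes at $l+K\vartheta(l)^{(p-2)/p}$.

Let $I_\eta=\int g\rho$. By (2.5), $\vartheta(l)\le I_\eta/l$. Taking $l=I_\eta^{1/2}$, we get

$$\sup_Dh\le I_\eta^{1/2}+KI_\eta^{(p-2)/(2p)}.$$

The right side does not depend on $D$. It tends to zero with $\eta$, since $\rho$ is integrable. Letting $D$ exhaust $\Omega\cap\{|Z|<\Lambda\}$, we see that the probability of the event for the auxiliary diffusion is at most $k/(1-e^{-k})$ times this bound. ∎
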